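# Randomization in Optimal Analog to Digital Converters: The Exact Gain for Undamped Shaping Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniform quantizer with step $\delta\le2$ and enough levels, Osqui and Megretski proved that a greedy Delta-Sigma Modulator (DSM) minimizes the worst-case average intensity of the filtered error among deterministic causal Analog to Digital Converters (ADCs). For the mean-square cost and a normalized minimum-phase filter, the minimum is $\delta^2/4$. We study how far private randomness can lower this value when the input is arbitrary but independent of that randomness. No randomized ADC goes below $\delta^2/12$. Suppose that the filter is all-pole with all poles on the unit circle, that its impulse response is not integer-valued, and that the quantizer has about twice the headroom required by the deterministic theorem. Then a DSM with non-subtractive dither of vanishing power attains $\delta^2/12$, almost surely, for every input. The analogous statement holds for every cost that is nondecreasing in the magnitude of the error. For minimum-phase filters, mean-square cost and enough levels, randomization gains nothing exactly when the impulse response is integer-valued, and it cannot reach $\delta^2/12$ when the filter is strictly stable.

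## I. INTRODUCTION AND MOTIVATION

A noise-shaping ADC chooses its outputs from a finite set so that the conversion error is small after a given filter. Two figures are associated with the error of a multi-level DSM with step $\delta$. The additive noise model used in design predicts a mean square of $\delta^2/12$. The worst case is $\delta^2/4$, which is 4.8 dB larger. This paper asks when the first figure can be guaranteed for every input.

In signal processing, the standard way to justify the noise model is dither [1]–[3]. Subtractive dither gives $\delta^2/12$ for every input, but the receiver must know the dither, and the reconstructed signal no longer lies in the output alphabet. Non-subtractive rectangular dither leaves an input-dependent mean square of up to $\delta^2/4$. Triangular dither makes it equal to $\delta^2/4$ for all inputs. Uniformity of the quantization noise has also been proved for modulators with integer coefficients when a random signal is added to the modulator input [4]–[6]. That signal is then reproduced along with the input. If it is counted as error, it is amplified by the shaping filter.

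In control, the greedy law minimizes the peak error within a class of dynamic quantizers [7]; a periodic version appears in [8]. Osqui, Megretski and Roozbehani introduced the worst-case average intensity as a performance measure and developed certified bounds for it [9], [10].

The closest work is [11]. It shows that, for $\delta\le 2$, a minimum-phase filter and enough levels, the greedy DSM is optimal among all deterministic causal ADCs. The lower bound there uses an input that tracks the state of the converter and steers the quantizer input to a midpoint between two levels. An input chosen in advance can do this only if the state is predictable. This suggests the distinction, familiar from online algorithms [12], between deterministic rules and randomized rules facing an oblivious input.

We solve the randomized problem exactly for *undamped* filters, under an explicit condition on the number of levels. These are the filters whose noise transfer function is a polynomial with all its zeros on the unit circle. They include those of the classical low-pass and band-pass modulators of every order.

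- If the polynomial has integer coefficients, the DSM of [11] remains optimal.
- Otherwise the optimal performance is exactly the value predicted by the additive noise model. For the mean-square cost it is one third of the optimum in [11].

The dither that achieves this is never subtracted, and its power tends to zero. We also show that a fixed dither makes the noise model's error distribution asymptotically exact for these non-integral filters, and we give bounds for damped filters.

### Notation and Terminology

- $\mathbb I=[-\frac12,\frac12)$, and $\langle t\rangle=t-\lfloor t+\frac12\rfloor\in\mathbb I$. The symbol $\equiv$ denotes congruence modulo 1.
- $\Theta$ is a random variable uniform on $\mathbb I$, and $\chi_t(x)=\exp(2\pi\mathrm i tx)$.
- One-sided sequences are identified with power series in $\zeta$, so that convolution $*$ is multiplication. We write $\|h\|_1=\sum_{j\ge0}|h_j|$.

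## II. PROBLEM FORMULATION

Apart from the random seed, the setup is that of [11].

### A. Randomized Analog to Digital Converters

Fix $\delta\in(0,2]$ and $M\in\mathbb N$, and let $U_M=\{m\delta: m\in\mathbb Z,\ |m|\le M\}$. A randomized ADC $\Psi$ consists of a random seed $\omega$ and jointly measurable maps $\Upsilon_n$ that convert an input $r:\mathbb Z_+\to[-1,1]$ according to

$$u[n]=\Upsilon_n(r[n],\dots,r[0],\omega)\in U_M. \tag{1}$$

The seed is not available to the receiver.

### B. Asymptotic Weighted Average Intensity (AWAI)

The error drives a shaping filter with transfer function $G(z)=C(zI-A)^{-1}B$, where $CB\neq0$:

$$x[n+1]=Ax[n]+B(r[n]-u[n]),\qquad x[0]=0,\qquad q[n]=Cx[n]. \tag{2}$$

Let $\phi:\mathbb R\to[0,\infty)$ be a nondecreasing function of $|q|$. The AWAI of the error is

$$\eta(r,\omega)=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\phi(q[n]). \tag{3}$$

### C. ADC Performance Measure

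The input is fixed before the seed is drawn, and the performance of $\Psi$ is

$$\mathcal J(\Psi)=\sup_r\ \mathbb E\,\eta(r,\omega). \tag{4}$$

For a deterministic ADC this is the measure used in [11].

### D. ADC Optimization

Let $\gamma^{\rm R}$ be the infimum of $\mathcal J(\Psi)$ over all randomized ADCs with outputs in $U_M$. Put

$$\Delta=|CB|\,\delta,\qquad \bar\phi=\mathbb E\,\phi(\Delta\Theta).$$

The deterministic optimum found in [11] is $\phi(\Delta/2)$, while $\bar\phi$ is the prediction of the additive noise model. For $\phi(q)=q^2$ these are $\Delta^2/4$ and $\Delta^2/12$.

## III. OUR APPROACH

Define the normalized impulse response $g$ and its inverse $h$ by

$$g(\zeta)=\sum_{j\ge0}\frac{CA^jB}{CB}\,\zeta^j,\qquad h(\zeta)=\frac1{g(\zeta)}=1+h_1\zeta+h_2\zeta^2+\cdots. \tag{5}$$

Then $h(z^{-1})$ is the noise transfer function of the greedy DSM. We call $G$

- *minimum-phase* if $\|h\|_1<\infty$;
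- *integral* if all $h_j$ are integers, or equivalently all $g_j$ are integers;
- *undamped* if $h(\zeta)=\prod_{i=1}^k(1-\lambda_i\zeta)$ with $k\geq1$ and all $|\lambda_i|=1$. Repeated factors are allowed.

Set $\rho=r/\delta$, $v=u/\delta$ and $e[n]=q[n+1]/(CB\delta)$, with $e[n]=0$ for $n<0$. Then (2) reads $h*e=\rho-v$, that is,

$$y[n]=\rho[n]-\sum_{j\ge1}h_je[n-j],\qquad e[n]=y[n]-v[n]. \tag{6}$$

Moreover, $\eta$ is the upper limit of the averages of $\phi(\Delta e[n])$.

All our upper bounds use the *dithered modulator*, in which independent random variables $d[n]$ are added at the quantizer input:

$$v[n]=\big\lfloor y[n]+d[n]+\tfrac12\big\rfloor,\qquad\text{so that}\qquad e[n]=\langle y[n]+d[n]\rangle-d[n]. \tag{7}$$

Up to the rule for ties, $d=0$ gives the DSM of [11]. If $|d[n]|\le\sigma$, then $|e[n]|\le R:=\sigma+\frac12$. Since $v=\rho-h*e$ is integer-valued, the outputs lie in $U_M$ whenever

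$$M+1>1/\delta+R\|h\|_1. \tag{8}$$

A probability density $\mu$ is called *admissible* if it is bounded, vanishes outside $[-\sigma,\sigma]$, and is positive on some interval of length greater than 1. Its second moment can be arbitrarily small.

The main argument compares two properties of the loop. For an undamped filter, each step preserves volume, as in the overflow map of [13], and perturbations grow only polynomially. After a very small smoothing of the initial state, the entropy of the state can therefore increase by only $O(\log T)$ in $T$ steps. It follows that $\langle y[n]\rangle$ is, at most times, nearly independent of the recent dither. On the other hand, for a non-integral filter a suitable shift of the recent dither rotates $\langle y[n]\rangle$ by a known amount. Together these facts force $\langle y[n]\rangle$ to be nearly uniform.

Deducing approximate invariance from slow entropy growth is an idea from the theory of random walks on groups [14]. The lower bounds use averaging over random inputs, as in [15].

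## IV. MAIN RESULTS

The condition on the number of levels is

$$M+1>1/\delta+\|h\|_1. \tag{9}$$

For all-pole filters, the corresponding condition in [11] is (9) with $\|h\|_1/2$ in place of $\|h\|_1$.

**Theorem 1.** *Let $\delta\in(0,2]$, and let $\phi$ be as in Section II.*

*(a) For every $G$ and $M$, $\ \gamma^{\rm R}\ge\bar\phi$.*

*(b) Let $G$ be undamped and not integral, and let (9) hold. There is a dithered modulator with $\mathbb E\,d[n]^2\to0$ such that, for every input, $\eta=\bar\phi$ almost surely. Hence*

$$\gamma^{\rm R}=\bar\phi .$$

*(c) If $G$ is integral, then $\gamma^{\rm R}\ge\phi(\Delta/2)$, with equality under (9).*

*Proof:* Given in the Appendix.

**Remark 1.** For $\phi(q)=|q|^a$ with $a>0$, part (b) improves the optimum of [11] by the factor $a+1$. By part (a), no filter admits a larger factor.

**Remark 2.** Consider the resonator $G(z)=z/(z^2-2z\cos\vartheta+1)$ with $0\le\vartheta\le\pi$. Let $\phi(q)=q^2$ and $M>1/\delta+3$. Then

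$$\gamma^{\rm R}=\begin{cases}\delta^2/4,&\vartheta\in\{0,\ \pi/3,\ \pi/2,\ 2\pi/3,\ \pi\},\\ \delta^2/12,&\text{otherwise.}\end{cases}$$

The case $\vartheta=0$ is the classical second-order DSM.

**Remark 3.** The input must be independent of the seed. If it may depend on past outputs, the lower bound of [11] applies to every realization, and nothing is gained.

The next theorem describes the time-invariant modulator. Its second part shows that the gain survives small changes of the filter, such as leakage.

**Theorem 2.** *Let $G$ be undamped and not integral. Let the $d[n]$ be i.i.d. with an admissible density, and let (8) hold. Let $F$ be Riemann integrable on $[-R,R]$, and put $\bar F=\mathbb E\,F(\Theta-d[0])$, where $\Theta$ is independent of $d[0]$.*

*(a) For every input, almost surely,*

$$\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}F(e[n])=\bar F .$$

*In particular, for $\phi(q)=q^2$ the performance is $\Delta^2\big(\frac1{12}+\mathbb E\,d[0]^2\big)$.*

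*(b) For every $\varepsilon>0$ there is $\tau>0$ with the following property. For every filter whose series (5) is $h'$, with $\|h'-h\|_1\le\tau$, the modulator (6)–(7) built from $h'$ has outputs in $U_M$ and satisfies, for every input, almost surely,*

$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n=0}^{N-1}F(e[n])-\bar F\Big|\le\varepsilon .$$

*Proof:* Given in the Appendix.

**Remark 4.** Classical dither theory requires the characteristic function of the dither to vanish at prescribed points [1]–[3]. Theorem 2 needs no such condition. The length 1 in the definition of admissibility cannot be reduced: if $|d[n]|<\frac12$ almost surely, then $r=0$ gives $e=0$.

The last theorem concerns general minimum-phase filters.

**Theorem 3.** *Let $\delta\in(0,2]$ and $\phi(q)=q^2$, and let $G$ be minimum-phase.*

*(a) Suppose that $G$ is not integral and (9) holds. Let $h_J$ be the first non-integer coefficient of $h$, and let $\theta=|\langle h_J\rangle|$. Then*

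$$\gamma^{\rm R}\le\frac{\Delta^2}{8}\Big(1+(1-\theta+\theta^2)^2\Big)<\frac{\Delta^2}4 .$$

*(b) Suppose that one of the following holds:*

*(i) none of $h_1,h_2,\dots$ is a nonzero integer;*

*(ii) all poles of $G$ lie in the closed unit disk, and those on the unit circle, if any, are the roots of a monic integer polynomial, counted with multiplicity.*

*Then there is $c>0$, depending only on $h$, such that $\gamma^{\rm R}\ge\Delta^2(\frac1{12}+c)$ for every $M$.*

*Proof:* Given in the Appendix.

**Remark 5.** By Theorems 1(c) and 3(a), for the mean-square cost and under (9), the DSM of [11] is optimal among randomized ADCs if and only if $G$ is integral. Condition (ii) covers every strictly stable minimum-phase filter, so the word "undamped" cannot be dropped from Theorem 1(b).

## V. CONCLUSION

For inputs independent of the converter's randomness, no causal ADC with step $\delta\le2$ outperforms the additive noise model. Under (9), this limit is attained for every undamped non-integral filter, by the greedy architecture with a vanishing dither. For integral filters the deterministic optimum cannot be improved.

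We have not determined the exact value of $\gamma^{\rm R}$ for non-integral filters that are not undamped. Nor have we decided whether such a filter, outside the cases of Theorem 3(b), can attain $\Delta^2/12$.

## VI. APPENDIX

We use three standard facts.

1. If $Z_j$ are martingale differences with $\sum_j\mathbb EZ_j^2/j^2<\infty$, then $(Z_1+\dots+Z_j)/j\to0$ almost surely.
2. If $f$ is complex-valued with $|f|\le1$, then
$$\mathbb E\big|\mathbb E[f(Y)\mid D]-\mathbb Ef(Y)\big|\le\sqrt{2\,\mathsf I(D;Y)},$$
where $\mathsf I$ is mutual information in nats. This follows from the inequalities of Pinsker and Jensen [16].
3. If $r$ is random and independent of $\omega$, then $\mathcal J(\Psi)\ge\mathbb E\,\eta(r,\omega)$, by Tonelli's theorem.

**Lemma 1.** *Let $h$ be a real polynomial with $h_0=1$ and at least one non-integer coefficient. Let $m$ be a nonzero integer. There are $J\ge1$ and $\ell[0],\dots,\ell[J]\in[-1,1]$ such that*

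$$(h*\ell)[i]\in\mathbb Z\quad(0\le i\le J),\qquad m\,\ell[J]\notin\mathbb Z .$$

*Proof:* Put $\ell[0]=1$, and for $i\ge1$ put $\ell[i]=\langle-\sum_{j=1}^ih_j\ell[i-j]\rangle$. The series $h*\ell$ has integer coefficients and constant term 1. Its inverse therefore has integer coefficients too.

Suppose that $m\ell[i]\in\mathbb Z$ for all $i$. Then $mg=m\ell/(h*\ell)$ has integer coefficients, where $g=1/h$. In particular, $g$ and $h$ have rational coefficients.

Fix a prime $\mathfrak p$. Let $\nu$ and $\nu'$ be the least $\mathfrak p$-adic valuations among the coefficients of $h$ and $g$, respectively. Both are finite, and both are at most 0 because $h_0=g_0=1$. The series $\mathfrak p^{-\nu}h$ and $\mathfrak p^{-\nu'}g$ have nonzero reductions in the integral domain $\mathbb F_{\mathfrak p}[[\zeta]]$. Their product $\mathfrak p^{-\nu-\nu'}$ is thus nonzero modulo $\mathfrak p$, which forces $\nu=\nu'=0$.

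This holds for every prime, so $h$ has integer coefficients, a contradiction. Hence $m\ell[J]\notin\mathbb Z$ for some $J$, and $J\geq1$ because $\ell[0]=1$. ∎

**Lemma 2.** *Let $h$ be undamped of degree $k$ and not integral. Let the $d[n]$, $n\ge0$, be i.i.d. with an admissible density $\mu$, and let $m$ be a nonzero integer. There is a constant $c=c(h,\mu,R,m)$ such that the following holds for every $T\ge2$.*

*Let $h'_0=1$ and $\|h'-h\|_1\le\tau:=T^{-k-2}$. Run (6)–(7) for $n\geq0$ with $h'$ in place of $h$, with any deterministic real input $\rho$, and with any deterministic past satisfying $|e[n]|\le R$ for $n<0$. Then*

$$\frac1T\sum_{n=0}^{T-1}\big|\mathbb E\,\chi_m(y[n])\big|\le c\sqrt{\frac{\log T}T}. \tag{10}$$

*Proof:* All implied constants depend only on $h,\mu,R,m$.

*Step 1: Smoothing the initial state.* Let $\xi=(\xi_1,\dots,\xi_k)$ be uniform on $(\tau\mathbb I)^k$ and independent of the dither. Let $\tilde y,\tilde v,\tilde e$ solve (6)–(7) with the series $h$, the same $\rho$ and $d$, and the initial values $\tilde e[-j]=e[-j]+\xi_j$ for $1\le j\le k$. This second modulator is used only in the analysis.

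Let $\mathcal A_n$ be the event that $\tilde v[i]=v[i]$ for $0\le i<n$, and put $w[i]=\tilde y[i]-y[i]$ for $i\geq0$. On $\mathcal A_n$ we have $\tilde e[i]-e[i]=w[i]$ for $0\le i<n$. Consequently, for $0\le i\le n$,

$$\sum_{j=0}^ih_jw[i-j]=\sum_{j\ge1}(h'_j-h_j)e[i-j]-\sum_{i<j\le k}h_j\xi_{j-i}.$$

The right side is at most $(R+\|h\|_1)\tau$ in magnitude. The coefficients of $g=1/h$ are dominated by those of $(1-\zeta)^{-k}$, so

$$\sum_{i<T}|g_i|\le\binom{T+k-1}{k}\le T^k .$$

Hence $|w[n]|=O(T^{-2})$ on $\mathcal A_n$, for $n<T$.

The variable $d[n]$ is independent of $(\mathcal A_n,y[n],\tilde y[n])$. Given these, the values of $d[n]\in[-\sigma,\sigma]$ for which $\tilde v[n]\ne v[n]$ have Lebesgue measure at most $(2\sigma+1)|w[n]|$. Since $\mu$ is bounded, $\mathbb P(\mathcal A_n\setminus\mathcal A_{n+1})=O(T^{-2})$. Summing gives $\mathbb P(\mathcal A_T^c)=O(1/T)$. With $\alpha_n=\mathbb E\,\chi_m(\tilde y[n])$, we obtain

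$$\big|\mathbb E\,\chi_m(y[n])-\alpha_n\big|=O(1/T),\qquad 0\le n<T. \tag{11}$$

*Step 2: Preservation of volume.* Define the constants $d[-j]=-e[-j]$ for $1\le j\le k$, and put $b[n]=\tilde e[n]+d[n]$ for $n\geq-k$. Then $b[-j]=\xi_j$, and for $n\ge0$,

$$b[n]=\langle\tilde y[n]+d[n]\rangle=\Big\langle\rho[n]+\sum_{j=0}^kh_jd[n-j]-\sum_{j=1}^kh_jb[n-j]\Big\rangle .$$

Let $X_n=(b[n-1],\dots,b[n-k])\in\mathbb I^k$. Then $X_0=\xi$ and $X_{n+1}=S_n(X_n)$, where the map $S_n$ depends on the dither only through $d[n-k],\dots,d[n]$.

Because $h$ is real and undamped, $h_k=\pm1$. With the other coordinates fixed, the map $b[n-k]\mapsto b[n]$ is therefore a rotation or a reflection of the circle $\mathbb I$. Thus $S_n$ is a volume-preserving bijection of $\mathbb I^k$.

*Step 3: The entropy bound.* For $0\le s<T$, let $\mathcal D_s=(d[s],\dots,d[T+k])$. Given the whole dither sequence, $X_n$ has a density bounded by $\tau^{-k}$, by Step 2. The same bound holds given $\mathcal D_s$. The conditional differential entropy therefore satisfies

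$$k\log\tau\le\mathsf H(X_n\mid\mathcal D_s)\le0 .$$

For $s+k\le n\le T+k$, the map $S_n$ is determined by $\mathcal D_s$. Hence $\mathsf H(X_n\mid\mathcal D_s)$ has the same value for all such $n$. Call this value $E_s$.

Take $J$ and $\ell$ from Lemma 1. For $J\le t<T$, put

$$D_t=(d[t-J],\dots,d[t-1]),\qquad \iota_t=\mathsf I\big(D_t;\langle\tilde y[t]\rangle\big).$$

Evaluate both $E_t$ and $E_{t-J}$ at $n=t+k$. Since $D_t$ is independent of $\mathcal D_t$,

$$E_t-E_{t-J}=\mathsf I(D_t;X_{t+k}\mid\mathcal D_t)=\mathsf I\big(D_t;(X_{t+k},\mathcal D_t)\big)\ge\iota_t .$$

The inequality holds because $\langle\tilde y[t]\rangle=\langle b[t]-d[t]\rangle$ is a function of $(X_{t+k},\mathcal D_t)$. The left side telescopes along each residue class of $t$ modulo $J$, so

$$\sum_{t=J}^{T-1}\iota_t\le Jk\log(1/\tau)=Jk(k+2)\log T. \tag{12}$$

*Step 4: Shifting the dither.* For $x\in\mathbb R^J$, let $\Phi_t(x)$ be the expectation of $\chi_m(\tilde y[t])$ when $D_t$ is frozen at $x$. By independence, $\Phi_t(D_t)=\mathbb E[\chi_m(\tilde y[t])\mid D_t]$. Fact 2 gives

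$$\mathbb E|\Phi_t(D_t)-\alpha_t|\le\sqrt{2\iota_t}. \tag{13}$$

Let $\boldsymbol\ell=(\ell[0],\dots,\ell[J-1])$. Replace $x$ by $x-\boldsymbol\ell$, keeping $\xi$ and the earlier dither fixed. We claim that $\tilde e[t-J+i]$ increases by exactly $\ell[i]$ for $0\le i<J$.

Suppose that the claim holds below an index $i\le J$. Then $\tilde y[t-J+i]$ changes by

$$-\sum_{j=1}^ih_j\ell[i-j]\equiv\ell[i].$$

If $i<J$, the sum $\tilde y+d$ at that time is unchanged modulo 1, and (7) proves the claim for $i$. For $i=J$, we find that $\tilde y[t]$ changes by $\ell[J]$ modulo 1. Therefore

$$\Phi_t(x-\boldsymbol\ell)=\beta\,\Phi_t(x),\qquad\text{where }\beta=\chi_m(\ell[J])\ne1 .$$

It follows that, for every $x$,

$$|1-\beta|\,|\alpha_t|\le|\Phi_t(x)-\alpha_t|+|\Phi_t(x-\boldsymbol\ell)-\alpha_t| .$$

Integrate this inequality against $\min\{\mu^{\otimes J}(x),\mu^{\otimes J}(x-\boldsymbol\ell)\}$. The integral $\kappa$ of this weight is positive, because $|\ell[i]|\le1$ and $\mu$ is positive on an interval longer than 1. By (13),

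$$\kappa\,|1-\beta|\,|\alpha_t|\le2\sqrt{2\iota_t}.$$

Use this with (12) for $t\ge J$, and use $|\alpha_t|\le1$ for $t<J$. We obtain $\sum_{t<T}|\alpha_t|^2=O(\log T)$. The Cauchy–Schwarz inequality and (11) now give (10). ∎

**Lemma 3.** *Let $h$ and $\mu$ be as in Lemma 2, let $F$ and $\bar F$ be as in Theorem 2, and let $\varepsilon>0$. For all sufficiently large $T$, and for every $h'$, input and past allowed in Lemma 2,*

$$\Big|\frac1T\sum_{n=0}^{T-1}\mathbb E\,F(e[n])-\bar F\Big|\le\varepsilon. \tag{14}$$

*Proof:* The density of $\Theta-d[0]$ is $\psi(t)=\mathbb P(t+d[0]\in\mathbb I)$. It is continuous, bounded by 1, and zero for $|t|\ge R$. A Riemann integrable function lies between two continuous functions whose integrals are arbitrarily close. We may therefore assume that $F$ is continuous.

By (7), $e[n]=y[n]-i$ exactly when $y[n]-i+d[n]\in\mathbb I$. Thus $\mathbb EF(e[n])=\mathbb E\tilde F(y[n])$, where

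$$\tilde F(y)=\sum_{i\in\mathbb Z}F(y-i)\,\psi(y-i).$$

This function is continuous and 1-periodic, and its mean over a period is $\bar F$. Approximate it uniformly within $\varepsilon/3$ by a trigonometric polynomial. Then apply Lemma 2 to each of the finitely many nonconstant harmonics. ∎

### Proof of Theorem 2

Fix $\varepsilon$ and take $T$ from Lemma 3. Choose $\tau\le T^{-k-2}$ so small that (8) also holds for $h'$. Divide time into blocks of length $T$.

Given the dither before a block, the past errors are fixed and bounded by $R$. By (14), the conditional mean of the sum of $F(e[n])$ over the block is within $\varepsilon T$ of $T\bar F$. The block sums minus their conditional means are bounded martingale differences, so Fact 1 proves (b).

For $h'=h$, the conclusion holds for every $\varepsilon$, which proves (a). ∎

### Proof of Theorem 1

(a) Let the $\rho[n]$ be i.i.d., uniform on $\mathbb I$, and independent of $\omega$. Since $\delta\le2$, the input $r=\delta\rho$ takes values in $[-1,1]$. Put

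$$\mathcal F_n=\sigma(\omega,\rho[0],\dots,\rho[n]),\qquad a[n]=\langle e[n]\rangle=\langle y[n]\rangle, \tag{15}$$

with $\mathcal F_{-1}=\sigma(\omega)$. By (6), $y[n]-\rho[n]$ is $\mathcal F_{n-1}$-measurable. Hence $a[n]$ is uniform on $\mathbb I$ given $\mathcal F_{n-1}$, and the $a[n]$ are i.i.d.

Since $|e[n]|\ge|a[n]|$, the strong law of large numbers gives $\eta\ge\bar\phi$ almost surely. Fact 3 completes the proof.

(b) By (9), we can choose $\sigma>\frac12$ for which (8) holds. For $i\geq1$, let $\mu_i$ be the mixture of the uniform density on $[-\sigma,\sigma]$, with weight $1/i$, and the uniform density on $[-\sigma/i,\sigma/i]$, with weight $1-1/i$. Each $\mu_i$ is admissible, and its second moment tends to zero as $i\to\infty$.

Take $F(t)=\phi(\Delta t)$, which is Riemann integrable. Let $\bar F_i$ be the value of $\bar F$ for the density $\mu_i$. The function $s\mapsto\mathbb EF(\Theta-s)$ is continuous, so $\bar F_i\to\bar\phi$. Let $T_i$ be a block length supplied by Lemma 3 for $\mu_i$ and $\varepsilon=1/i$.

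Choose a nondecreasing sequence $i(j)\to\infty$ that grows slowly enough for $T_{i(j)}\le T_1j^{1/4}$ to hold. Divide time into consecutive blocks. The $j$th block has length $T_{i(j)}$ and uses i.i.d. dither with density $\mu_{i(j)}$. This schedule does not depend on the input.

Given the past, the mean of the average of $F(e[n])$ over block $j$ is within $1/i(j)$ of $\bar F_{i(j)}$. It therefore tends to $\bar\phi$. The centered block sums are martingale differences of size $O(j^{1/4})$, so Fact 1 applies to them. The first $j$ blocks contain at least $j$ samples, and an incomplete last block is negligible. Hence $\eta=\bar\phi$ almost surely.

(c) Take the fixed input $\rho[n]=\langle\frac12\sum_{j=0}^nh_j\rangle$. Modulo 1, this is the convolution of $h$ with the constant sequence $\frac12$. Since $g$ and $v$ are integer-valued, $e=g*(\rho-v)$ satisfies $e[n]\equiv\frac12$ for every $n$ and every seed. Thus $\eta\ge\phi(\Delta/2)$.

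Under (9), the modulator with $d=0$ satisfies (8) and $|e[n]|\le\frac12$. This gives equality. ∎

### Proof of Theorem 3(a)

Use blocks of length $2J$. In the first half of each block let $d[n]$ be uniform on $\mathbb I$, and in the second half let $d[n]=0$. Then $R=1$, and (8) is the same as (9).

Fix a time $t$ in a first half, and condition on the dither before $t$. Put $s=|\langle y[t]\rangle|\le\frac12$. The output $v[t]$ is a nearest integer to $y[t]$ with probability $1-s$, and the neighboring integer on the other side of $y[t]$ with probability $s$. Thus the conditional mean of $e[t]^2$ is $s(1-s)$.

The coefficients $g_0,\dots,g_{J-1}$ are integers, and $g_J\equiv-h_J$. Since $e=g*(\rho-v)$, the residue of $e[t+J]$ modulo 1 does not depend on the outputs after time $t$. The two choices of $v[t]$ give residues at circular distance $\theta$ from each other. Also $e[t+J]\in\mathbb I$, because $d[t+J]=0$.

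Let $t_1$ and $t_2$ be the distances of these two residues from $\frac12+\mathbb Z$, with $t_1$ belonging to the choice of probability $1-s$. Then $t_1+t_2\ge\theta$, and the corresponding values of $e[t+J]^2$ are $\frac14-t_i(1-t_i)$. The function $x(1-x)$ is increasing and concave on $[0,\frac12]$ and vanishes at 0. Hence

$$t_1(1-t_1)+t_2(1-t_2)\ge\theta(1-\theta).$$

Since $1-s\ge s$, the conditional mean of $e[t]^2+e[t+J]^2$ is at most

$$s(1-s)+\tfrac14-s\,\theta(1-\theta)\le\tfrac14\big(1+(1-\theta+\theta^2)^2\big).$$

Sum over the $J$ pairs in each block, divide by $2J$, and apply Fact 1. ∎

### Proof of Theorem 3(b)

We first construct an integer sequence $p$ with $p_0\neq0$ such that $w=p*h$ satisfies

$$\|w\|_1<\infty,\qquad w_j\notin\mathbb Z\setminus\{0\}\quad\text{for all }j\ge1. \tag{16}$$

We then use $p$ to bias the input.

*Step 1: Construction of $p$.* In case (i), take $p=1$.

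In case (ii), write $h=h^{(0)}h^{(1)}$. Here $h^{(0)}$ is an integer polynomial with constant term 1, and both $h^{(1)}$ and $1/h^{(1)}$ have summable coefficients. If $p$ works for $h^{(1)}$, then the integer series $p/h^{(0)}$ works for $h$. We may thus assume that $\|h\|_1$ and $\|g\|_1$ are both finite.

Choose $L\geq1$ with $2\|g\|_1\sum_{j>L}|h_j|<\frac12$, and an integer $K>(2\|g\|_1+3)^L$. For $1\le i\le K$, define an integer sequence $p^i$ recursively by

$$p^i_0=i,\qquad (p^i*h)_j\in[0,1)\quad(j\ge1).$$

Since $p^i=g*(p^i*h)$, we have $|p^i_j|\le K|g_j|+\|g\|_1$.

For large $n$, all entries $p^i_j$ with $n-L<j\le n$ are therefore bounded by $\|g\|_1+1$. By the choice of $K$, two of the sequences agree on this window. Let $p$ be their difference, with the entries after index $n$ set to zero.

Then $p_0\ne0$, and $|w_j|<1$ for $1\le j\le n$. Since $p_l=0$ for $l>n-L$, for $j>n$ we have

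$$|w_j|\le2K(|g|*|h|)_j+2\|g\|_1\sum_{l>L}|h_l| .$$

The sequence $|g|*|h|$ tends to zero, so this is less than 1 if $n$ is large enough. Finally, $w$ is summable because $p$ is finitely supported. This proves (16).

*Step 2: A biased input.* Put $m=p_0=w_0$ and

$$W=\sum_{j\ge1}|w_j|,\qquad P_j=\mathbb E\,\chi_{w_j}(\Theta),\qquad \Pi=\prod_{j\ge1}P_j,\qquad b_m=\frac{(-1)^m}{2\pi^2m^2}.$$

Here $P_j=\sin(\pi w_j)/(\pi w_j)$, with the value 1 at $w_j=0$. By (16), $\Pi\ne0$. Let $\varepsilon$ have the sign of $b_m\Pi$, and be small enough that $|\varepsilon|\le1$ and $\lambda:=2\pi W|\varepsilon b_m|\le1$.

Generate $\rho$ independently of $\omega$ as follows. Given its earlier values, $\rho[n]\in\mathbb I$ has density

$$1+\varepsilon\cos\big(2\pi(p*\rho)[n]\big).$$

This integrates to 1 because $p_0$ is a nonzero integer.

Use the notation (15). Since $p*\rho=w*e+p*v$,

$$(p*\rho)[n]\equiv m\,a[n]+Z_n,\qquad Z_n=\sum_{j=1}^nw_je[n-j].$$

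Given $\mathcal F_{n-1}$, the variable $a[n]$ is a rotation of $\rho[n]$. Its conditional density is thus $1+\varepsilon\cos2\pi(ma+Z_n)$. Integration gives

$$\mathbb E\big[a[n]^2\mid\mathcal F_{n-1}\big]=\tfrac1{12}+\varepsilon b_m\cos2\pi Z_n. \tag{17}$$

The cosine in the density has integral zero, and $|\chi_t(a)-1|\le\pi|t|$ on $\mathbb I$. Hence, for real $t$,

$$\big|\mathbb E[\chi_t(a[n])\mid\mathcal F_{n-1}]-\mathbb E\chi_t(\Theta)\big|\le\pi|\varepsilon t| .$$

Let $Z'_n=\sum_{j=1}^nw_ja[n-j]$. Apply the last bound successively, starting from the most recent term. This gives

$$\Big|\mathbb E\cos2\pi Z'_n-\prod_{j=1}^nP_j\Big|\le\pi|\varepsilon|W. \tag{18}$$

*Step 3: The cost of departing from the greedy law.* Put $s[n]=e[n]-a[n]\in\mathbb Z$, and let $\mathbf 1_n$ be the indicator of the event $|a[n]|>(1-\lambda)/2$. Then

$$e[n]^2\ge a[n]^2+\lambda|s[n]|-\lambda\mathbf 1_n. \tag{19}$$

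This is immediate for $s[n]=0$. For $|s[n]|=1$ it follows from $e^2-a^2\ge1-2|a|$. For $|s[n]|\ge2$ it follows from $e^2-a^2\ge|s|(|s|-1)$.

The definition of $\lambda$ gives

$$|\varepsilon b_m|\sum_{n<N}\big|\cos2\pi Z_n-\cos2\pi Z'_n\big|\le\lambda\sum_{n<N}|s[n]| .$$

Combining this with (17) and (19), we obtain $\sum_{n<N}e[n]^2\ge\sum_{n<N}V_n$, where

$$V_n=a[n]^2-\mathbb E\big[a[n]^2\mid\mathcal F_{n-1}\big]+\tfrac1{12}+\varepsilon b_m\cos2\pi Z'_n-\lambda\mathbf 1_n .$$

The density of $a[n]$ is at most 2, so $\mathbb E\mathbf 1_n\le2\lambda$. By (18),

$$\liminf_{n\to\infty}\mathbb EV_n\ge\tfrac1{12}+c,\qquad c:=|\varepsilon b_m|\big(|\Pi|-\pi|\varepsilon|W\big)-2\lambda^2 .$$

Since $\lambda=O(|\varepsilon|)$, we have $c>0$ for small $|\varepsilon|$. This choice depends only on $h$.

The $V_n$ are uniformly bounded, so the reverse Fatou lemma gives $\mathbb E\,\eta\ge\Delta^2(\frac1{12}+c)$. Fact 3 completes the proof. ∎
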